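\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,xspace,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\alg}{\texttt{FTRL-Poly}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\ti}{_{t,i}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Online learning with $k$-wise independent side-observation graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with $N$ arms and $T$ rounds in which each unplayed arm is observed with an unknown, time-varying probability $r_t$. Koc\'ak, Neu and Valko proved a regret bound of $\cO\big(\sqrt{(N^2+\sum_t 1/r_t)\log N}\big)$ under two assumptions: the side observations are mutually independent, and $r_t\ge \log T/(2N-2)$. We remove the second assumption and determine how much of the first is needed. Our algorithm knows only $N$ and has regret $\cO\big(\sqrt{A\log(eNT/A)}\big)$, where $A=\sum_t\min\{N,1/r_t\}$. This holds for all rates, provided that the side observations are $k$-wise independent with
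\[
k\ge\min\left\{4\sqrt N,\ (1+o(1))\frac{\log(T/N)}{\log\log(T/N)}\right\}.
\]
A lower bound shows that this requirement is optimal, in order for the first term and with the leading constant for the second. We also find the corresponding threshold when the rates are known to be bounded from below.
\end{abstract}

\section{INTRODUCTION}

An online learner that picks one of $N$ arms in each round may see every loss, or only the loss of its own arm \citep{auer2002}. The side-observation model of \citet{mannor2011} covers the cases in between: a graph specifies which further losses are revealed when an arm is played. Most algorithms for this model use the graph to compute importance weights. This is no accident, since side observations can be worthless when an adversary chooses both the losses and a hidden graph \citep{cohen2016}.

\citet{kocak2016} showed that a hidden graph is still useful if it is \emph{random}. They draw the graph of round $t$ from the Erd\H os--R\'enyi model with an unknown parameter $r_t$, which may change arbitrarily between rounds. Their algorithm \texttt{Exp3-Res} has expected regret
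\begin{equation}\label{eq:old}
R_T\le 2\sqrt{\Big(N^2+\sum_{t=1}^T \frac1{r_t}\Big)\log N}+\sqrt T
\qquad\text{if } r_t\ge\frac{\log T}{2N-2}\text{ for all }t.
\end{equation}
To our knowledge, this is the best published guarantee for unknown time-varying rates. They left two questions open: whether the restriction on $r_t$ can be lifted, and whether side observations can be exploited under a substantially weaker observation model.

The second question arises as soon as the observations share a source of randomness. For instance, sensors may decide whether to report by hashing their identifiers with a short common seed. Standard hash families make any $k$ of these decisions independent and promise nothing about larger groups. The analysis behind \eqref{eq:old} treats the indicators of $N-2$ arms as a run of independent trials, so it does not cover this case.

We answer both questions. We assume only that the observation indicators of a round are \emph{$k$-wise independent} with a common unknown mean $r_t\in[0,1]$. With $A=\sum_t\min\{N,1/r_t\}$ and a universal constant $C$, our algorithm \alg satisfies
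\[
R_T\le C\sqrt{A\left(\log\frac{eNT}{A}+\frac TN\Big(\frac Ck\Big)^{k-2}\right)}
\]
for all $T$ and all $k\ge5$ simultaneously, and the second summand disappears when $k\ge4\sqrt N$ (Theorem~\ref{thm:upper}). In the Erd\H os--R\'enyi model, this gives \eqref{eq:old} up to a constant factor, with no restriction on $r_t$, no $N^2$ term, and a refined logarithm. For a static rate $r\ge1/N$, it is within $\cO(\sqrt{\log(eNr)})$ of the $\Omega(\sqrt{T/r})$ lower bound of \citet{alon2013}. Our main point is that the same guarantee survives with $k$ of order $\log T/\log\log T$.

This amount of independence cannot be reduced. More generally, suppose that at least $m$ arms per round are observed in expectation, where $m$ lies between a large constant and $N/10$. We show that the independence needed to keep the Erd\H os--R\'enyi guarantee is of order
\[
\min\left\{1+\frac{\log(T/N)}{\log\big(m\log(T/N)\big)},\ \sqrt{\frac Nm}\,\log m\right\}
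\]
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}). Thus a constant $k$ suffices when $m$ and $T$ are fixed positive powers of $N$. The need for independence comes entirely from not knowing the rates, since a learner that is told $r_t$ needs only the marginals.

Our main tool is a new loss estimate. It mixes a bandit estimate with a side-observation estimate, and the mixing weight is a power of the Fej\'er kernel, viewed as a polynomial in the number of side observations. The degree of this polynomial gives the term $\sqrt{N/m}\log m$, and its slow growth in the complex plane gives the other term.

Several earlier results are close to ours. \citet{seldin2014} use a known number of uniformly sampled extra observations. \citet{esposito2022} allow edge-specific probabilities, with independent edges and a law that is fixed over time. \citet{eldowa2023} prove a bound of the form $\sqrt{A\log(eNT/A)}$, with $A$ the sum of the independence numbers, when undirected graphs are revealed after each round. Our restart rule is a variant of their doubling scheme.

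We also borrow ideas from other areas. Chebyshev polynomials and moment matching are used to estimate unseen quantities by \citet{wu2019}, and for off-policy evaluation with an unknown behavior policy by \citet{ma2022}. The scale $\sqrt N$ is familiar from approximate inclusion--exclusion \citep{linial1990}. Taylor expansion of very smooth functions is a standard way to exploit limited independence \citep{kane2010,diakonikolas2010}. Our lower bound hides the best arm by correlating its loss with the graph, as do \citet{cohen2016}, and it builds $k$-wise independent laws from the moments of a count, as do \citet{benjamini2012} and \citet{peled2011}.

\section{PROBLEM DEFINITION}

A family of random bits is \emph{$k$-wise independent with rate $r$} if every subfamily of size at most $k$ consists of independent Bernoulli$(r)$ variables. Equivalently, any $l\le k$ of the bits all equal one with probability $r^l$. Let $N\ge2$, $[N]=\{1,\dots,N\}$ and $n=N-1$. Round $t=1,2,\dots$ proceeds as follows.
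\begin{enumerate}
\item Given the past, the environment secretly picks losses $\ell_t\in[0,1]^N$ and a rate $r_t\in[0,1]$. For each arm $j$, it also secretly picks a law $\mathcal D_{t,j}$ on $\{0,1\}^{[N]\setminus\{j\}}$ that is $k$-wise independent with rate $r_t$.
\item The learner draws an arm $I_t$ from a distribution $p_t$ and incurs the loss $\ell_{t,I_t}$.
\item The indicators $(O\ti)_{i\ne I_t}$ are drawn from $\mathcal D_{t,I_t}$, and $O_{t,I_t}=1$.
\item The learner receives the pairs $(i,\ell\ti)$ with $O\ti=1$.
\end{enumerate}
This covers every directed or undirected random graph with $k$-wise independent edges of equal probability. The Erd\H os--R\'enyi model satisfies the assumption for every $k$. The regret is
\[
R_T=\max_{j\in[N]}\E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}).
\]
We write $\E_t$ for the expectation given the past and the environment's choices in round $t$, and we set
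\[
M_t=\sum_{i\ne I_t}O\ti,\qquad \mu_t=1+nr_t,\qquad \alpha_t=\frac N{\mu_t},\qquad A_T=\E\sum_{t=1}^T\alpha_t .
\]
Here $\mu_t=\E_t[1+M_t]$ is the expected number of observed arms, and $1\le\alpha_t\le\min\{N,1/r_t\}$. The learner is given a number $m\in[1,N]$ such that $\mu_t\ge m$ for all $t$. \emph{The choice $m=1$ is always valid and places no restriction on the rates.} Throughout, $C$ denotes a universal constant whose value may change between occurrences.

If $r_t$ were known, the estimate
\begin{equation}\label{eq:ideal}
\hl^{\,\star}\ti=\frac{O\ti\,\ell\ti}{p\ti+(1-p\ti)r_t}
\end{equation}
would be unbiased even for $k=1$. Without $r_t$, it is natural to weight each side observation by $n/M_t$, and to use the bandit estimate when $M_t=0$. However, limited independence determines only the low moments of $M_t$, and an abrupt switch at zero is poorly approximated by polynomials of low degree. In the next section we make this switch gradual.

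\section{ALGORITHM}

\alg, shown as Algorithm~\ref{alg:main}, follows the regularized leader and restarts from time to time. We first describe its loss estimates. Let $\cT_J$ be the Chebyshev polynomial defined by $\cT_J(\cos\theta)=\cos J\theta$, and put
\[
s=1+\lceil\log_2m\rceil,\qquad J=\big\lceil4\sqrt{N/m}\,\big\rceil,\qquad \omega=\frac{2sJ}{\sqrt N}.
\]
Note that $8s/\sqrt m\le\omega\le10s/\sqrt m\le30$. Define
\[
\phi(u)=\frac{1-\cT_J(1-2u)}{2J^2u},\qquad f(x)=\phi\Big(\frac x{4N}\Big)^{s},\qquad g(x)=\frac{1-f(x)}x .
\]

\begin{lemma}\label{lem:poly}
The function $f$ is a polynomial of degree less than $4s\sqrt{N/m}$ with $f(0)=1$. Hence $g$ is a polynomial of degree $\deg f-1$. Moreover:
\begin{enumerate}
\item[(a)] $0\le f\le1$ on $[0,N]$, and $f(x)\le1/(4x)$ on $[m/2,N]$;
\item[(b)] $|f(z)|\le\min\{1,m/|z|\}\exp(\omega|\im\sqrt z|)$ for all complex $z$ with $|z|\le3N$.
\end{enumerate}
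\end{lemma}
\begin{proof}
Since $\cT_J(1)=1$, the function $\phi$ is a polynomial of degree $J-1$. For complex $\theta$,
\[
\phi(\sin^2\theta)=\Big(\frac{\sin J\theta}{J\sin\theta}\Big)^2=\Big(\frac1J\sum_{l=0}^{J-1}e^{\mathrm i(J-1-2l)\theta}\Big)^2 .
\]
Thus $\phi(0)=1$ and $\phi\ge0$ on $[0,1]$. If $z=4N\sin^2\theta$, the two expressions and $4N/J^2\le m/4$ give
\begin{equation}\label{eq:phi}
\Big|\phi\Big(\frac z{4N}\Big)\Big|\le\min\Big\{1,\frac m{4|z|}\Big\}\,e^{2J|\im\theta|}.
\end{equation}
For $x\in[0,N]$ we can take $\theta$ real. So $f(x)\le1$, and $f(x)\le2^{1-s}m/(4x)\le1/(4x)$ if $x\ge m/2$.

For (b), take $\theta=\arcsin w$ with $w=\sqrt z/(2\sqrt N)$. On the disc $|w|^2\le3/4$, the function $\arcsin$ is real on the real axis and its derivative has modulus at most $2$. Hence $|\im\theta|\le2|\im w|=|\im\sqrt z|/\sqrt N$. Now raise \eqref{eq:phi} to the power $s$.
\end{proof}

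Given a threshold $\gamma>0$ that is fixed before round $t$, our estimate is $\hl\ti=W\ti\,\ell\ti$, where
\begin{equation}\label{eq:est}
W\ti=\begin{cases}
\dfrac{\ind{I_t=i}}{p\ti}&\text{if }p\ti>\gamma,\\[3mm]
\ind{I_t=i}\Big(1-f(M_t)+\dfrac{f(M_t)}{p\ti}\Big)+\ind{I_t\ne i}\,O\ti\,n\,g(M_t)&\text{if }p\ti\le\gamma.
\end{cases}
\end{equation}
In the second case, the bandit estimate has weight $f(M_t)$, and the estimate that scales side observations by $n/M_t$ has weight $1-f(M_t)$. All estimates are nonnegative by Lemma~\ref{lem:poly}(a). The algorithm tunes itself with the observable proxy $\ha_t=N/(1+M_t)\in[1,N]$ of $\alpha_t$.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of arms $N$, and $m\in[1,N]$ (by default $m=1$).
\STATE \textbf{Initialization:} $Z_1\gets1$.
\FOR{$t=1,2,\dots$}
\IF{$t=1$ or $Z_t\ge2Z_\tau$ or $t\ge\tau e^{\Lambda}$}
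\STATE Start a new epoch: $\tau\gets t$ and $\hL_i\gets0$ for all $i$.
\STATE $\Lambda\gets\log(eN\tau/Z_\tau)$, \quad $\eta\gets\sqrt{\Lambda/Z_\tau}$, \quad $\gamma\gets\tau e^\Lambda/Z_\tau$.
\ENDIF
\STATE $p\ti\gets\gamma/(\exp(\eta\hL_i+\xi)-1)$, with the unique $\xi>-\eta\min_i\hL_i$ such that $\sum_ip\ti=1$.
\STATE Play $I_t\sim p_t$ and receive the observations.
\STATE $\hL_i\gets\hL_i+\hl\ti$ for all $i$, using \eqref{eq:est}.
\STATE $Z_{t+1}\gets Z_t+\ha_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To study the estimates, we fix a round, work under $\E_t$, and drop the index $t$ where convenient. Let $X_j$ have the law of $M$ given $I=j$. For $i\ne j$, let $Y_{j,i}$ have the law of $M$ given $I=j$ and $O_i=1$. (If $r=0$, all terms involving $Y_{j,i}$ below are absent.) Their Erd\H os--R\'enyi counterparts are $X^\star\sim\Bin(n,r)$ and $Y^\star\sim1+\Bin(n-1,r)$. Independence enters the analysis only through the next lemma.

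\begin{lemma}\label{lem:mom}
The moments of $X_j$ and $X^\star$ agree up to order $k$, and those of $Y_{j,i}$ and $Y^\star$ agree up to order $k-1$. If $X$ is any of these four variables and $d$ is a positive integer with $2d\le k-1$, then
\[
\E(X-\mu)^{2d}\le\big(Cd(\mu+d)\big)^d .
\]
In particular, $\PP(X<\mu/2)\le C/\mu^2$ if $k\ge5$.
\end{lemma}
\begin{proof}
The $l$-th power of a sum of bits expands into products of at most $l$ bits. Given $O_i=1$, the other $n-1$ bits are $(k-1)$-wise independent with rate $r$. This proves the first claim. Both $X^\star$ and $Y^\star$ are sums of independent bits, with variance at most $\mu$ and mean within $1$ of $\mu$. Integrating Bernstein's inequality gives $\|X-\mu\|_{2d}\le C(\sqrt{d\mu}+d)$, which is the moment bound. The last claim is Markov's inequality with $d=2$.
\end{proof}

\begin{lemma}\label{lem:var}
If $k\ge5$, then $\E_t\ha_t\le C\alpha_t$ and
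\[
\E_t\sum_{i=1}^Np\ti\Big(1+\frac{p\ti}\gamma\Big)\hl\ti^{\,2}\le C\alpha_t+\frac2\gamma .
\]
\end{lemma}
\begin{proof}
We split each expectation according to whether the count is below $\mu/2$. Since $\mu\ge m$, Lemmas~\ref{lem:poly}(a) and~\ref{lem:mom} give
\[
\E\frac1{1+X_j}\le\frac C\mu,\qquad \E f(X_j)^2\le\frac C\mu,\qquad \E g(Y_{j,i})^2\le\E\, Y_{j,i}^{-2}\le\frac C{\mu^2}.
\]
The first bound proves the claim on $\ha_t$. An arm with $p_i>\gamma$ contributes at most $1+p_i/\gamma\le2p_i/\gamma$ to the sum. An arm with $p_i\le\gamma$ contributes at most
\[
2p_i\E W_i^2\le4p_i^2+4\,\E f(X_i)^2+2p_i\sum_{j\ne i}p_j\,n^2r\,\E g(Y_{j,i})^2\le4p_i^2+\frac C\mu+Cp_i\frac N\mu,
\]
where we used $n^2r\le N\mu$. Summing over the arms proves the lemma.
\end{proof}

The bias of the estimates is governed by
\[
\varepsilon_k=\begin{cases}
m^3\Big(\dfrac{C_0\log^2(2m)}{km}\Big)^{k-2}&\text{if }k<4s\sqrt{N/m},\\[2mm]
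0&\text{otherwise,}
\end{cases}
\]
where $C_0$ is a sufficiently large universal constant. For $m=1$ we have $\varepsilon_k\le(C_0/k)^{k-2}$, and $\varepsilon_k=0$ when $k\ge4\sqrt N$. The following lemma is the core of the analysis, and we prove it in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:bias}
If $k\ge5$, then $\big|\E_t\hl\ti-\ell\ti\big|\le\sqrt{\varepsilon_k/\mu_t}$ for all $t$ and $i$.
\end{lemma}

We can now state our main result. The algorithm uses neither $k$, nor $T$, nor the rates.

\begin{theorem}\label{thm:upper}
Suppose that the side observations are $k$-wise independent with $k\ge5$, and that $\mu_t\ge m$ for all $t$ (which is automatic for $m=1$). Then, with a universal constant $C_1$, \alg satisfies for every $T$
\[
R_T\le C_1\sqrt{A_T\Big(\log\frac{eNT}{A_T}+\varepsilon_k\frac TN\Big)} .
\]
\end{theorem}

The right-hand side increases with $A_T\in[T,NT]$. For deterministic rates, we may therefore replace $A_T$ by $\sum_t\min\{N,1/r_t\}$, which gives the bound in the introduction.

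\section{PROOF OF THEOREM \ref{thm:upper}}\label{sec:proof}

We begin with an auxiliary lemma on matching moments. We then bound the bias, and finally the regret.

\begin{lemma}\label{lem:taylor}
Let $X$ and $X'$ take values in a finite set $\mathcal X\subset\mathbb R$ and have the same moments up to order $2d$, with $\E(X-\mu)^{2d}\le V$. Let $h$ be defined on $\mathcal X$ and analytic in a neighborhood of the disc $|z-\mu|\le\varrho$. Suppose that $|h|\le K$ on this disc, and that $|h(x)|\le K(|x-\mu|/\varrho)^{2d}$ for all $x\in\mathcal X$ outside it. Then
\[
|\E h(X)-\E h(X')|\le6\cdot4^dKV/\varrho^{2d}.
\]
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $h$ at $\mu$ of degree $2d-1$. By Cauchy's estimate, the $l$-th Taylor coefficient has modulus at most $K\varrho^{-l}$. Take $x\in\mathcal X$ and let $y=|x-\mu|/\varrho$. If $y\le1/2$, then $|h(x)-P(x)|\le2Ky^{2d}$. If $y>1/2$, then $|h(x)|\le K(2y)^{2d}$ and $|P(x)|\le K\sum_{l<2d}2^{-l}(2y)^l\le2K(2y)^{2d}$. In both cases $|h(x)-P(x)|\le3K(2y)^{2d}$. The claim follows because $\E P(X)=\E P(X')$.
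\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
It suffices to bound $|\E W_i-1|$. This is zero if $p_i>\gamma$. Otherwise,
\[
\E W_i=p_i+(1-p_i)\,\E f(X_i)+\sum_{j\ne i}p_j\,nr\,\E g(Y_{j,i}).
\]
Size-biasing the binomial law gives $nr\,\E g(Y^\star)=\E[X^\star g(X^\star)]=1-\E f(X^\star)$. The right-hand side above therefore equals one when the starred variables are substituted. Since $nr\le\mu$,
\begin{equation}\label{eq:bias}
|\E W_i-1|\le\big|\E f(X_i)-\E f(X^\star)\big|+\max_{j\ne i}\big|\E[\mu g(Y_{j,i})]-\E[\mu g(Y^\star)]\big| .
\end{equation}
If $k\ge4s\sqrt{N/m}$, both terms vanish by Lemmas~\ref{lem:poly} and~\ref{lem:mom}.

Now let $k<4s\sqrt{N/m}$, so that $k<sJ$. Put $d=\lfloor(k-1)/2\rfloor\ge2$ and $\lambda=d/\omega$. The definition of $\omega$ and its bounds give
\[
\lambda\le\sqrt N,\qquad\lambda\le d\sqrt m,\qquad d\le d^2\le900\lambda^2 .
\]
We apply Lemma~\ref{lem:taylor} with $\mathcal X=\{0,\dots,n\}$ for the first term of \eqref{eq:bias}, with $\mathcal X=\{1,\dots,n\}$ for the second, and with
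\[
\varrho=\begin{cases}2\lambda^2&\text{if }\mu\le\lambda^2,\\ \lambda\sqrt\mu/2&\text{if }\mu>\lambda^2,\end{cases}
\qquad\qquad K=\frac{4e^{2d}(m+\lambda^3)}{\sqrt\mu}.
\]
By Lemma~\ref{lem:mom}, we can take $V=(Cd\max\{\mu,\lambda^2\})^d$. Since $\varrho^2\ge\lambda^2\max\{\mu,\lambda^2\}/4$,
\begin{equation}\label{eq:ratio}
V/\varrho^{2d}\le(Cd/\lambda^2)^d=(C\omega^2/d)^d .
\end{equation}
The disc $|z-\mu|\le\varrho$ lies in $|z|\le3N$. For $z$ in the disc, choose the square root with nonnegative real part. Then $|\sqrt z+\sqrt\mu|\ge\max\{\sqrt\mu,|\sqrt z-\sqrt\mu|\}$, so
\[
|\im\sqrt z|\le|\sqrt z-\sqrt\mu|\le\min\{\varrho/\sqrt\mu,\sqrt\varrho\}\le2\lambda .
\]
Lemma~\ref{lem:poly}(b) thus gives
\begin{equation}\label{eq:disc}
|f(z)|\le e^{2d}\min\{1,m/|z|\}\qquad\text{on the disc and on }[0,N].
\end{equation}

\emph{Case $\mu\le\lambda^2$.} Here $\lambda\ge\sqrt\mu\ge1$, so $K\ge4e^{2d}$. On the boundary of the disc we have $|z|\ge\mu$, and hence $|\mu g(z)|\le1+e^{2d}$. By the maximum principle, this bound holds on the whole disc. The points of $[0,N]$ outside the disc exceed $\mu$, and there both $f$ and $\mu g$ lie in $[0,1]$. So Lemma~\ref{lem:taylor} applies to $f$ and to $\mu g$.

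\emph{Case $\mu>\lambda^2$.} Here $\varrho<\mu/2$. Write $\mu g(x)=\mu/x-\mu f(x)/x$. By \eqref{eq:disc}, both $f(z)$ and $\mu f(z)/z$ have modulus at most $4e^{2d}m/\mu\le K$ on the disc and on $[\mu/2,N]$. At the points $x<\mu/2$ of their respective sets $\mathcal X$, both are at most $\mu$, whereas
\[
K\Big(\frac{|x-\mu|}\varrho\Big)^{2d}\ge\frac{\lambda^3}{\sqrt\mu}\Big(\frac{\sqrt\mu}\lambda\Big)^{2d}\ge\mu
\]
because $2d\ge3$. So Lemma~\ref{lem:taylor} applies to these two functions. For the remaining one, we use
\[
\frac\mu x=\sum_{l<2d}\Big(1-\frac x\mu\Big)^l+\frac\mu x\Big(1-\frac x\mu\Big)^{2d}.
\]
For $x\ge1$, the last term lies in $[0,\mu^{1-2d}(x-\mu)^{2d}]$. The expectations of $\mu/Y_{j,i}$ and $\mu/Y^\star$ therefore differ by at most
$\mu^{1-2d}V\le\mu(\lambda/\sqrt\mu)^{2d}\,V/\varrho^{2d}\le KV/\varrho^{2d}$.

In both cases, \eqref{eq:bias}, \eqref{eq:ratio} and $m+\lambda^3\le2d^3m^{3/2}$ yield
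\[
|\E W_i-1|^2\le\frac{m^3}\mu\Big(\frac{C\omega^2}d\Big)^{2d}\le\frac{m^3}\mu\Big(\frac{C\log^2(2m)}{km}\Big)^{2d},
\]
where we used $d\ge k/3$. The last base is bounded by a universal constant, and $2d\in\{k-2,k-1\}$. So the right-hand side is at most $\varepsilon_k/\mu$ if $C_0$ is large enough.
\end{proof}

We turn to the regret. The first step is the standard mirror-descent analysis of one epoch \citep[Chapter~28]{lattimore2020}. The regularizer is the negative Bose--Einstein entropy $\Psi(p)=\sum_i\psi(p_i)$, where $\psi(0)=0$ and
\[
\psi(x)=-x\log\Big(1+\frac\gamma x\Big)-\gamma\log\Big(1+\frac x\gamma\Big),\qquad
\psi'(x)=-\log\Big(1+\frac\gamma x\Big),\qquad
\frac1{\psi''(x)}=x\Big(1+\frac x\gamma\Big).
\]
Let $D$ be its Bregman divergence, and let $p_t^+$ be the distribution that would follow $p_t$ without a restart. The vector $\nabla\Psi(p_t)-\nabla\Psi(p_t^+)-\eta\hl_t$ has equal coordinates. So for any vertex $e_j$ of the simplex,
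\[
\langle p_t-e_j,\hl_t\rangle=\frac{D(e_j,p_t)-D(e_j,p_t^+)}\eta+\Big[\langle p_t-p_t^+,\hl_t\rangle-\frac{D(p_t^+,p_t)}\eta\Big].
\]
The bracket is at most
\[
\Gamma_t=\min\Big\{\langle p_t,\hl_t\rangle,\ \frac\eta2\sum_ip\ti\Big(1+\frac{p\ti}\gamma\Big)\hl\ti^{\,2}\Big\}.
\]
The first bound holds because $\hl_t\ge0$. For the second, a coordinate with $p^+\ti\ge p\ti$ contributes at most zero. A coordinate with $y=p\ti-p^+\ti>0$ contributes at most $y\hl\ti-\psi''(p\ti)y^2/(2\eta)$, since $\psi''$ is decreasing, and we maximize this over $y$.

Consider an epoch $\mathcal E$ that starts in round $\tau$, truncated at $T$ if necessary. Since $t\le Z_t\le Nt$, we have $\Lambda\ge1$. Moreover, $p_\tau$ is uniform, $\psi\le0$ and $N\gamma=e^{2\Lambda-1}$. Hence $D(e_j,p_\tau)\le-N\psi(1/N)\le1+\log(1+N\gamma)\le3\Lambda$, and
\begin{equation}\label{eq:epoch}
\sum_{t\in\mathcal E}\langle p_t-e_j,\hl_t\rangle\le\frac{3\Lambda}\eta+\sum_{t\in\mathcal E}\Gamma_t .
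\end{equation}

The second step is to take expectations. Let $\eta_t$ and $\gamma_t$ be the parameters in force in round $t$, which are determined by the past, and let $b_t=\sqrt{\varepsilon_k/\mu_t}$. Lemmas~\ref{lem:var} and~\ref{lem:bias} give
\[
\E_t\Gamma_t\le\min\Big\{1+b_t,\ C\eta_t\alpha_t+\frac{\eta_t}{\gamma_t}\Big\}\le C\min\{1,\eta_t\alpha_t\}+\frac{\eta_t}{\gamma_t}+b_t .
\]
By Markov's inequality, $1+M_t\le2\mu_t$ with conditional probability at least $1/2$. Therefore $\min\{1,\eta_t\alpha_t\}\le4\,\E_t\min\{1,\eta_t\ha_t\}$. By Lemma~\ref{lem:bias}, replacing $\ell_t$ by $\hl_t$ in the regret costs at most $2b_t$. Summing \eqref{eq:epoch} over the epochs, we obtain
\begin{equation}\label{eq:total}
R_T\le\E\sum_{\mathcal E}\Big[\frac{3\Lambda}\eta+C\sum_{t\in\mathcal E}\min\{1,\eta\ha_t\}+\frac{\eta|\mathcal E|}\gamma\Big]+3\,\E\sum_{t=1}^Tb_t .
\end{equation}
Since $b_t=\sqrt{\varepsilon_k\alpha_t/N}$, the Cauchy--Schwarz inequality bounds the last term by $3\sqrt{\varepsilon_kTA_T/N}$.

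It remains to sum the brackets. Let $F(z,t)=z\log(eNt/z)$. This function increases in $t$, and it is concave and increasing in $z\in(0,Nt]$. The last round $t'$ of an epoch satisfies $Z_{t'}<2Z_\tau$ and $t'<\tau e^\Lambda$. Hence $\sum_{\tau\le t<t'}\ha_t\le Z_\tau$ and $|\mathcal E|/\gamma\le Z_\tau$. The bracket in \eqref{eq:total} is thus at most
\[
3\Lambda/\eta+C(1+\eta Z_\tau)\le C\sqrt{F(Z_\tau,\tau)} .
\]
These bounds grow geometrically from one epoch to the next. Indeed, suppose that the next epoch starts in round $t$. If $t\ge\tau e^\Lambda$, then $F(Z_t,t)\ge F(Z_\tau,t)\ge2F(Z_\tau,\tau)$. Otherwise $2Z_\tau\le Z_t\le Nt$. Then $y=\log(eNt/(2Z_\tau))$ satisfies $y\ge1$ and $\Lambda\le y+\log2\le(1+\log2)y$, so
\[
F(Z_t,t)\ge2Z_\tau y\ge\frac2{1+\log2}F(Z_\tau,\tau)\ge1.18\,F(Z_\tau,\tau).
\]
The brackets therefore sum to at most $C\sqrt{F(Z_T,T)}$. By Lemma~\ref{lem:var}, $\E Z_T\le\min\{CA_T,NT\}$. Jensen's inequality now gives
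\[
\E\sqrt{F(Z_T,T)}\le\sqrt{F(\E Z_T,T)}\le C\sqrt{F(A_T,T)},
\]
which completes the proof of Theorem~\ref{thm:upper}. \qed

\section{LOWER BOUND}

In this section, we show that no algorithm can make do with substantially less independence.

\begin{theorem}\label{thm:lower}
There is a universal constant $C_2$ with the following property. Let $1\le k\le N/10$, $1\le m\le N/10$ and $T\ge N(C_2km)^{k+1}$. For every algorithm, even one that knows $k$, $m$ and $T$, there is an oblivious environment with $k$-wise independent side observations and $r_t\ge m/N$ for all $t$ (hence $\mu_t\ge m$) such that
\[
R_T\ge\frac1{300}\,e^{-6k\sqrt{m/N}}\sqrt{NT}.
\]
\end{theorem}

For example, take $k$ constant and $m=N/10$. Every arm is then observed with probability at least $1/10$ in every round, yet the regret is $\Omega(\sqrt{NT})$ at a horizon polynomial in $N$. A learner that knew the rates would achieve $\cO(\sqrt{T\log N})$ by running exponential weights with \eqref{eq:ideal}.

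\subsection{PROOF OF THEOREM \ref{thm:lower}}

We identify a set $S\subseteq[N]$ with its indicator vector, and we write $\Pi_x$ for the product law with rate $x$. We first show that a $k$-wise independent law can contain a small multiple of any mixture of sparser product laws.

\begin{lemma}\label{lem:hide}
Let $B$ be an integer with $4k\le B\le N/2$, and let $\nu$ be a mixture of laws $\Pi_x$ with $x\le B/N$. There is a $k$-wise independent law $Q$ with rate $B/N$ such that $Q\ge\beta\nu$ pointwise, where
\[
\beta=\frac1{7\sqrt B}\Big(4e^7\sqrt{B/k}\Big)^{-k}.
\]
\end{lemma}
\begin{proof}
Let $q$ be the law $\Bin(N,B/N)$, whose mode is $B$. By Chebyshev's inequality, the at most $5\sqrt B$ integers within $2\sqrt B$ of $B$ have total mass at least $3/4$. So $q(B)\ge1/(7\sqrt B)$. For integers $1\le v\le u\le B/2$,
\[
\frac{q(B-v)}{q(B-v+1)}=\frac{B-v+1}B\cdot\frac{N-B}{N-B+v}\ge\Big(1-\frac uB\Big)^2\ge e^{-4u/B}.
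\]
Let $\Delta=\lfloor\sqrt{B/k}\rfloor\ge\frac12\sqrt{B/k}$, and let $y_l=B-l\Delta$ for $0\le l\le k$. Since $k\Delta\le\sqrt{kB}\le B/2$, we get $q(y_l)\ge e^{-4k}/(7\sqrt B)$.

Let $Y=|S|$ with $S\sim\nu$, and let $\bar\nu$ be the law of $Y$. Let $\mathcal L_l$ be the Lagrange basis polynomials for the nodes $y_l$, and put $c_l=\E\,\mathcal L_l(Y)$. We have
\[
\E(Y+B)^k\le B^k\,\E e^{kY/B}\le B^k\exp\big(B(e^{k/B}-1)\big)\le(e^2B)^k .
\]
Together with $l!\,(k-l)!\ge(k/(2e))^k$, this gives
\[
|c_l|\le\frac{\E(Y+B)^k}{\Delta^k\,l!\,(k-l)!}\le\Big(4e^3\sqrt{B/k}\Big)^k ,
\]
so $\beta|c_l|\le q(y_l)$. Consequently,
\[
\bar Q(y)=q(y)+\beta\bar\nu(y)-\beta\sum_lc_l\ind{y=y_l}
\]
satisfies $\bar Q\ge\beta\bar\nu$. Lagrange interpolation is exact in degree at most $k$, so $\bar Q$ and $q$ have the same moments of orders $0,\dots,k$. In particular, $\bar Q$ is a probability law.

Let $Q$ draw a size from $\bar Q$ and then a uniform set of that size. Since $\nu$ is permutation invariant, $Q\ge\beta\nu$. For $|U|\le k$, the probability that a uniform set of size $y$ contains $U$ is a polynomial in $y$ of degree $|U|$. Hence $Q(U\subseteq S)=\Pi_{B/N}(U\subseteq S)$, as required.
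\end{proof}

\paragraph{Choice of the rates.} Let $B=\min\{\lceil4k^2m\rceil,\lfloor N/2\rfloor\}$. Then $4\max\{k,m\}\le B\le5k^2m$. For $C_2$ large enough, we thus have $\beta^{-2}\le(C_2km)^{k+1}\le T/N$.

The polynomial $\pi(x)=\cT_k\big(\frac{B+m-2Nx}{B-m}\big)$ takes the values $(-1)^l$ at points $x_0<\dots<x_k$ of $[m/N,B/N]$. The Lagrange basis polynomials for these points, evaluated at zero, are $a_l=\prod_{j\ne l}x_j/(x_j-x_l)$. The sign of $a_l$ is $(-1)^l$, so $\sum_l|a_l|=\pi(0)$. With $\zeta=1/\pi(0)$ and $w_l=\zeta a_l$, we get
\begin{equation}\label{eq:weights}
\sum_l|w_l|=1,\qquad\sum_lw_l=\zeta,\qquad\sum_lw_lx_l^j=0\quad(1\le j\le k).
\end{equation}
Let $v=\sqrt{m/B}\le1/2$. The bound $\cT_k(y)\le(y+\sqrt{y^2-1})^k$ for $y\ge1$ gives $\pi(0)\le\big(\frac{1+v}{1-v}\big)^k\le e^{3kv}$. Since $B\ge\min\{4k^2m,N/4\}$,
\begin{equation}\label{eq:zeta}
\zeta\ge e^{-3/2}\,e^{-6k\sqrt{m/N}}.
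\end{equation}

\paragraph{The environments.} Let $\nu=\sum_l|w_l|\Pi_{x_l}$, let $Q$ be given by Lemma~\ref{lem:hide}, and let $P=(Q+\nu)/2$. Define the signed measures
\[
G=\sum_lw_l\,\Pi_{x_l},\qquad G_i=\sum_lw_l\,\Pi_{x_l}(\,\cdot\mid i\notin S)\quad(i\in[N]).
\]
Pointwise, $|G|\le\nu$ and $|G_i|\le2\nu\le4P$, because $x_l\le1/2$. By \eqref{eq:weights},
\begin{equation}\label{eq:match}
G(U\subseteq S)=G_i(U\subseteq S)=\zeta\,\ind{U=\emptyset}\qquad\text{whenever }|U|\le k.
\end{equation}
Let $\delta=\frac1{16}\sqrt{N/T}\le\beta/16$. In environment $i$, each round has an independent pair $(\sigma,S)$, where $\sigma\in\{-1,1\}$ is uniform and $S$ has law $P+\sigma\delta G_i$ after reweighting by $\sigma$. Precisely, the joint law of the pair is
\begin{equation}\label{eq:joint}
\tfrac12\big(P(S)+\sigma\delta\,G_i(S)\big),
\end{equation}
so that the reweighted sign has mean $\E\sigma=\delta\zeta$. Arm $i$ has loss $(1-\sigma)/2$, the other losses are independent fair bits, and the side observations are $S\setminus\{I_t\}$. Thus arm $i$ beats every other arm by $\delta\zeta/2$ in expectation.

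To see that this environment obeys the protocol, write
\[
P+\sigma\delta G_i=\tfrac12\big[Q+2\sigma\delta(G_i-G)\big]+\sum_l\big(\tfrac12|w_l|+\sigma\delta w_l\big)\Pi_{x_l}.
\]
The bracket is at least $Q-6\delta\nu\ge0$. By \eqref{eq:match}, it is a $k$-wise independent probability law with rate $B/N$. The coefficients of the laws $\Pi_{x_l}$ are nonnegative. The environment can therefore realize \eqref{eq:joint} by drawing in advance, for every round, the losses together with one of these $k+2$ laws. Given these draws, $S$ is $k$-wise independent with rate at least $m/N$.

\paragraph{The regret.} We finish with the change-of-measure argument of \citet{auer2002}. Let $\PP_i$ be the law of the learner's actions and observations in environment $i$, where we even reveal all of $S$. Let $\PP_0$ be the corresponding law when $S\sim P$ and all losses are fair bits, independent of each other and of $S$. We write $\E^i$ for the expectation under $\PP_i$.

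A round with $I_t\ne i$ has the same observation law under $\PP_0$ and $\PP_i$. Indeed, $G_i(S)=0$ if $i\in S$, and $\sigma$ is not observed if $i\notin S$. A round with $I_t=i$ contributes the divergence
\[
-\frac12\sum_SP(S)\log\Big(1-\frac{\delta^2G_i(S)^2}{P(S)^2}\Big)\le16\delta^2 .
\]
Let $T_i$ be the number of plays of arm $i$. The chain rule gives $\mathrm{KL}(\PP_0\|\PP_i)\le16\delta^2\,\E^0T_i$. By the inequalities of Pinsker and Jensen,
\[
\frac1N\sum_i\E^iT_i\le\frac TN+T\sqrt{\frac{8\delta^2T}N}\le\frac T{10}+\frac T{\sqrt{32}}\le\frac T2 .
\]
For some $i$, the expected regret against arm $i$ is thus at least $\delta\zeta T/4=\zeta\sqrt{NT}/64$. Some fixed outcome of the environment's advance draws attains at least this average, and \eqref{eq:zeta} completes the proof. \qed

\subsection{THE INDEPENDENCE THRESHOLD}

If $\mu_t\ge m$ for all $t$, then $A_T\le NT/m$. Under full independence, Theorem~\ref{thm:upper} then gives regret at most $C_1\sqrt{(NT/m)\log(em)}$. Let $k^\star=k^\star(N,T,m)$ be the least $k\ge1$ for which some algorithm guarantees twice this bound in all $k$-wise independent environments with $\mu_t\ge m$. Put
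\[
\kappa_1=\frac{\log(T/N)}{\log\big(m\log(T/N)\big)},\qquad\kappa_2=\sqrt{\frac Nm}\,\log(2m).
\]

\begin{corollary}\label{cor:threshold}
There is a universal constant $m_0$ such that, uniformly over $m_0\le m\le N/10$ and $T\ge16N$,
\[
k^\star=\Theta\big(\min\{1+\kappa_1,\ \kappa_2\}\big).
\]
If $\kappa_1\to\infty$ and $\kappa_1=o(\kappa_2)$, then $k^\star=(1+o(1))\kappa_1$. The upper bounds on $k^\star$ hold for every $m\in[1,N]$ and are attained by \alg.
\end{corollary}
\begin{proof}
Let $H=\log(T/N)\ge e$ and $y=\log(mH)\ge1$, so that $H=\kappa_1y$. By Theorem~\ref{thm:upper}, an integer $k\ge5$ is sufficient if $\varepsilon_k\le N/T$. This holds if $k\ge4s\sqrt{N/m}$, which shows that $k^\star\le C\kappa_2$. It also holds if
\begin{equation}\label{eq:suff}
(k-2)\log\frac{km}{C_0\log^2(2m)}\ge H+3\log m .
\end{equation}
On the other hand, suppose that $m\le N/10$, that $k\le\kappa_2/24$ (which implies $k\le N/10$), and that
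\begin{equation}\label{eq:nec}
(k+1)\log(C_2km)\le H .
\end{equation}
Then Theorem~\ref{thm:lower} forces regret at least $(2m)^{-1/4}\sqrt{NT}/300$. This exceeds $2C_1\sqrt{(NT/m)\log(em)}$ for $m\ge m_0$, so such a $k$ is insufficient, and so is every smaller one.

Fix $\theta>0$, let $k=\lfloor\theta\kappa_1\rfloor$, and let $\kappa_1\to\infty$. Uniformly in $m$, we have $y\to\infty$, $\log(km)=y-\log y+\cO(1)$, $\log\log(2m)=o(y)$ and $\log m\le H/\kappa_1$. The left-hand sides of \eqref{eq:suff} and \eqref{eq:nec} are therefore $(\theta+o(1))H$, and the right-hand sides are $(1+o(1))H$. So \eqref{eq:suff} eventually holds if $\theta>1$, and \eqref{eq:nec} eventually holds if $\theta<1$. This proves the asymptotic statement, and it gives the order of $k^\star$ when $\kappa_1$ is at least a universal constant.

For smaller $\kappa_1$, increase $H$ until $\kappa_1$ reaches that constant. This only makes \eqref{eq:suff} harder to satisfy, so a bounded $k$ is sufficient and $1\le k^\star\le C$.
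\end{proof}

The same proof works with any larger constant in the definition of $k^\star$, after enlarging $m_0$. An algorithm with regret $\cO(\sqrt{A_T\log(eNT/A_T)})$ for all rate sequences must in particular handle those with $\mu_t\ge m_0$. The corollary with $m=1$ and with $m=m_0$ therefore gives both directions of the threshold stated in the abstract, where $o(1)$ refers to $T/N\to\infty$.

\section{CONCLUSION \& FUTURE WORK}

We have shown that the guarantee of \citet{kocak2016} needs neither a lower bound on the rates nor an Erd\H os--R\'enyi graph. Up to a universal constant, which we did not optimize, it holds in a sharper form for all rates once the observations are roughly $\min\{\sqrt N,\log(T/N)/\log\log(T/N)\}$-wise independent. No algorithm can do with substantially less.

Several questions remain. We have located the threshold, but we have not determined the minimax regret at every point below it. Well below it, our upper bound grows linearly in $T$, and a learner that knows $k$ may do better by discarding the side observations. It would be useful to know how well this choice can be made without knowing $k$, and whether the improvement for $m>1$ can be obtained without knowing $m$. Finally, our lower bound is realized by directed graphs with independently drawn out-neighborhoods. We do not know whether undirected graphs with $k$-wise independent edges have the same threshold.

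\end{document}
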